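\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\h}{\mathfrak h}
\newcommand{\dd}{\mathfrak d}
\newcommand{\M}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bS}{\mathbf S}
\newcommand{\bR}{\mathbf R}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bP}{\mathbf P}
\newcommand{\Lip}{\mathrm{Lip}}
\title{\bf Indefinite mean-field linear-quadratic control with jump diffusion: polynomial and sparse equivalent cost functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

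\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad This paper studies a linear-quadratic control problem for a mean-field stochastic differential equation with jumps (MF-LQJ problem), with bounded deterministic coefficients and indefinite weights. Wang and Wang solved the problem whenever two auxiliary matrix functions turn the cost into a definite one. We bound how complicated these functions have to be. Let the cost be uniformly convex with modulus $\delta\in(0,1]$. If the data are H\"older of order $s\in(0,2]$ in time, the auxiliary functions can be chosen as polynomials of degree $O(\delta^{-1/s}\log(2/\delta))$. The exponent $1/s$ is optimal, and no further smoothness brings it below $1/2$. For analytic data, degree $O(\delta^{-1/2}\log(2/\varepsilon))$ also recovers the Riccati solutions and the optimal value within any $\varepsilon\le\delta$. For measurable data that couple only neighbors in a graph, the same holds with bandwidth in place of degree. These last two bounds are optimal up to a constant factor. The constants depend on the horizon and on the bounds and regularity of the data, but not otherwise on the dimensions, the jump measure or the graph. For polynomial data, the solvability criterion becomes a sequence of semidefinite programs with an explicit convergence rate.

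\section{Introduction}

In a mean-field control problem, the expectations of the state and of the control enter the dynamics and the cost. Yong \cite{Yong} solved the linear-quadratic (LQ, for short) case by means of two Riccati equations. Tang and Meng \cite{TM} added Poisson jumps, which model sudden movements such as price shocks. Both papers impose a definiteness condition on the weights, a version of which is recalled as Assumption (S) in Section 3.

Chen et al. \cite{CLZ} discovered that a stochastic LQ problem may be well posed with indefinite weights. Sun et al. \cite{SLY} proved that uniform convexity of the cost is equivalent to strongly regular solvability of the Riccati equation. Sun \cite{Sun} and Tang et al. \cite{TLH} developed the corresponding theory for mean-field systems, without and with jumps. A practical way to verify solvability is the equivalent cost functional method of Yu \cite{Yu} and Huang and Yu \cite{HY}; see also the subsolutions of Du \cite{Du} and the relaxed compensators of Li et al. \cite{LLY}. Wang and Wang \cite{WW} carried the method over to the MF-LQJ problem. They attach an equivalent cost $J^{HK}$ to each pair $H,K$ of matrix functions. If one of these costs satisfies Assumption (S), then the Riccati equations and the Hamiltonian system are uniquely solvable and the optimal control is a feedback \cite[Theorem 4.1]{WW}. Conversely, strongly regular Riccati solutions can serve as $H,K$ \cite[Theorem 4.2]{WW}. Recently, Guo et al. \cite{GWWZ} extended both statements to regime switching, Ding et al. \cite{DWXZ} treated jumps with random coefficients, and Wei and Yong \cite{WY} studied operator coefficients under positivity conditions.

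The appeal of the method is that a simple pair $H,K$ may replace the Riccati equations. However, the pair supplied by the converse theorems in \cite{LLY,WW,GWWZ} is the Riccati solution itself. These theorems do not say how long a search among simple pairs must go on. Two neighboring subjects bear on this question. Polynomial subsolutions of Hamilton--Jacobi equations were used by Lasserre et al. \cite{LHPT}, and Korda et al. \cite{KHJ} obtained the rate $O(1/\log\log\ell)$ in the degree $\ell$ for a class of deterministic nonlinear problems on compact sets. Spatial decay of optimal gains was established by Bamieh et al. \cite{BPD} and Shin et al. \cite{Shin} for definite problems without multiplicative noise. To our knowledge, sharp bounds of either kind have not been available for indefinite stochastic LQ problems.

We keep the model of \cite{WW} and strengthen its main results as follows. Here $\delta\in(0,1]$ is a modulus of uniform convexity, which exists whenever the hypothesis of \cite[Theorem 4.1]{WW} holds. (i) For data that are H\"older of order $s\in(0,2]$ in time, it suffices to search among polynomials $H,K$ of degree $O(\delta^{-1/s}\log(2/\delta))$. If the data couple only neighbors in a graph, these polynomials need only couple vertices at distance $O(\delta^{-1/2}\log(2/\delta))$ (Theorem \ref{main1}). (ii) One may require in addition that $H,K$ lie within $\varepsilon\le\delta$ of the Riccati solutions. Bandwidth $O(\delta^{-1/2}\log(2/\varepsilon))$ then suffices, with no regularity in time, and there is an $\varepsilon$-optimal feedback of that bandwidth. For analytic data the degree obeys the same bound (Theorem \ref{main2}). (iii) For polynomial data, the search at degree $\ell$ is a semidefinite program, and it locates the convexity threshold within $O(\ell^{-2}\log^2\ell)$ (Corollary \ref{cor}). (iv) The exponents in (i) and (iii) are optimal, and the bounds on $H,K$ in (ii) are optimal up to a constant factor. We do not know whether the logarithms in (i) and (iii) are necessary.

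The main step is to rescale the problem on $[t,T]$ to a fixed interval, so that the initial time becomes a parameter of the coefficients and can be made complex. We then use an argument of Combes--Thomas type \cite{CT,BCH} on the Hessian of the cost. The spatial estimate rests on the approximation idea of Demko et al. \cite{DMS}. Errors in the dynamics are absorbed by fictitious disturbances, a device from robust control \cite{Pet}.

Section 2 states the problem and the assumptions. Section 3 collects the known solvability theory in the form that we need. Section 4 contains the main results, Section 5 gives examples showing their sharpness, and Section 6 closes the paper.

\section{Problem formulation}

Fix $T>0$. Let $\mathbb F=\{\mathcal F_t\}$ be the augmented filtration of a one-dimensional Brownian motion $W$ and an independent Poisson random measure on $\R_+\times\Theta$, where $\Theta\subseteq\R\setminus\{0\}$. The latter has a $\sigma$-finite characteristic measure $\nu$, and $\widetilde N$ denotes its compensated version. For square integrable random vectors we write $(\xi,\zeta)=\E\langle\xi,\zeta\rangle$ and $\|\xi\|^2=(\xi,\xi)$. For processes these symbols include integration in time. Norms of matrices are operator norms, and $\top$ denotes the transpose. Admissible controls are the predictable square integrable $\R^m$-valued processes.

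The state equation in $\R^n$ is
\begin{equation*}
\left\{\begin{aligned}
dX_t={}&\{A_tX_t+\bar A_t\E[X_t]+B_tu_t+\bar B_t\E[u_t]\}dt\\
&+\{C_tX_t+\bar C_t\E[X_t]+D_tu_t+\bar D_t\E[u_t]\}dW_t\\
&+\int_\Theta\{E_{t,\theta}X_{t-}+\bar E_{t,\theta}\E[X_{t-}]+F_{t,\theta}u_t+\bar F_{t,\theta}\E[u_t]\}\widetilde N(dt,d\theta),\\
X_0={}&x,
\end{aligned}\right.
\end{equation*}
and the cost functional is
\begin{equation*}
J[u]=\frac12\E\Big\{\langle GX_T,X_T\rangle+\langle\bar G\E[X_T],\E[X_T]\rangle+\int_0^T\big[q_t(X_t,u_t)+\bar q_t(\E[X_t],\E[u_t])\big]dt\Big\}.
\end{equation*}
Here $q_t(x,v)=\langle Q_tx,x\rangle+2\langle S_tv,x\rangle+\langle R_tv,v\rangle$, and $\bar q_t$ is formed likewise from $\bar Q_t,\bar S_t,\bar R_t$. All coefficients are deterministic.

\medskip\noindent{\it\textbf{Problem MF}}: Given $x\in\R^n$, minimize $J[u]$ over the admissible controls.\medskip

A shorter notation will be useful. For linear maps $L^0,L^1$, set
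\[
[L^0,L^1]\xi=L^0(\xi-\E[\xi])+L^1\E[\xi].
\]
Products, transposes, inverses and inequalities of such operators are taken componentwise, and the norm is $\max_i\|L^i\|$. Norms and inequalities can be tested on $L^2(\mathcal F_t)$ for any $t>0$. Put $\bA=[A,A+\bar A]$, and define $\bB,\bQ,\bS,\bR,\bG$ in the same way.

Let $\h=\R\oplus L^2(\nu)$. For a process $z=(z',z'')$ with values in $\h^n=\h\otimes\R^n$, write
\[
z_t\,dM_t=z'_t\,dW_t+\int_\Theta z''_t(\theta)\widetilde N(dt,d\theta).
\]
An $n\times n$ matrix acts on $\h^n$ pointwise. Put $\bC=[C^0,C^1]$, where $C^0x=(Cx,Ex)$ and $C^1x=((C+\bar C)x,(E+\bar E)x)$ belong to $\h^n$. Define $\bD=[D^0,D^1]$ likewise from $D,\bar D,F,\bar F$. With left limits suppressed, the state equation reads
\begin{equation}\label{state}
dX=(\bA X+\bB u)dt+(\bC X+\bD u)dM.
\end{equation}
We denote by $J[t,\xi;u]$ the cost on $[t,T]$ when $X_t=\xi\in L^2(\mathcal F_t;\R^n)$. We call $\dd_t=(\bA,\bB,\bC,\bD,\bQ,\bS,\bR)_t$ the data, and $\|\dd_t\|$ is the largest norm of an entry.

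The next two assumptions are those of \cite{WW}, with a name $\Lambda\ge1$ for the bound. They are always in force.

\smallskip\noindent(H1) $\bA,\bB,\bC,\bD$ are measurable in $t$ and bounded by $\Lambda$.

\noindent(H2) $\bQ,\bS,\bR$ are measurable in $t$, the operators $\bQ,\bR,\bG$ are symmetric, and all four are bounded by $\Lambda$.

\smallskip The following regularity conditions are used only where stated.

\smallskip\noindent(H3)$_s$ If $0<s\le1$, then $\|\dd_t-\dd_r\|\le\Lambda|t-r|^s$. If $1<s\le2$, then $\dd$ is differentiable, $\|\dot\dd_t\|\le\Lambda$ and $\|\dot\dd_t-\dot\dd_r\|\le\Lambda|t-r|^{s-1}$.

\noindent(H3)$_\omega$ The data extend holomorphically to the complex $1/\Lambda$-neighborhood of $[0,T]$, and are bounded there by $\Lambda$.

\smallskip To describe sparsity, fix a finite graph and split the coordinates among its vertices, so that $\R^n=\bigoplus_i\R^{n_i}$ and $\R^m=\bigoplus_i\R^{m_i}$. The space $\h^n$ and all spaces of random variables and processes inherit this splitting. An operator has \emph{bandwidth} $b$ if its $(i,j)$ block vanishes whenever the graph distance from $i$ to $j$ exceeds $b$. We choose the graph so that $\dd_t$ and $\bG$ have bandwidth $1$. This is no restriction, since the graph with one vertex always qualifies.

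The letters $\beta$ and $c$ denote a large and a small positive constant, which may change from line to line. They depend only on $T$ and $\Lambda$, and on $s$ when (H3)$_s$ is assumed.

\section{MF-LQJ problem under convexity conditions}

The results of this section are essentially known \cite{SLY,Sun,TLH,LLY,WW}. We include proofs because we need dimension-free constants, and because one auxiliary problem has infinitely many controls. In this section and in Lemmas \ref{buffer}--\ref{time}, $\R^m$ may be replaced by a separable Hilbert space, the data being strongly measurable for the operator norm.

We say that the cost is \emph{uniformly convex} if, for some $\delta\in(0,1]$,
\begin{equation}\label{UC}
2J[0,0;u]\ge\delta\|u\|^2\quad\text{for every admissible }u.
\end{equation}
The standard definiteness condition is the following.

\medskip\noindent{\it\textbf{Assumption (S)}}: $\bG\ge0$, and there is $\alpha_0>0$ such that $\bR_t\ge\alpha_0I$ and $\bQ_t-\bS_t\bR_t^{-1}\bS_t^\top\ge0$ for a.e. $t$.\medskip

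Let $\Phi$ be the set of pairs $\bH=[H,K]$ of Lipschitz functions from $[0,T]$ to the symmetric $n\times n$ matrices. Put $\|\bH\|_{\Lip}=\sup\|\bH_t\|+\operatorname{ess\,sup}\|\dot\bH_t\|$. For $\bH\in\Phi$ define
\begin{gather*}
\bQ^{\bH}=\bQ+\dot\bH+\bH\bA+\bA^\top\bH+\bC^\top H\bC,\qquad
\bS^{\bH}=\bS+\bH\bB+\bC^\top H\bD,\\
\bR^{\bH}=\bR+\bD^\top H\bD,\qquad \bG^{\bH}=\bG-\bH_T,\qquad
\cL(\bH)=\begin{pmatrix}\bQ^{\bH}&\bS^{\bH}\\(\bS^{\bH})^\top&\bR^{\bH}\end{pmatrix}.
\end{gather*}
Let $J^{HK}$ be the cost with these weights. Along \eqref{state} we have
\begin{equation}\label{ito}
d(\bH X)=\big(\dot\bH X+\bH(\bA X+\bB u)\big)dt+H(\bC X+\bD u)dM,
\end{equation}
so the product rule gives
\begin{equation}\label{equiv}
J^{HK}[t,\xi;u]=J[t,\xi;u]-\tfrac12(\bH_t\xi,\xi).
\end{equation}
These are the equivalent cost functionals of \cite{WW}.

The stochastic Hamiltonian system consists of \eqref{state} with $X_0=x$, together with
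\begin{equation}\label{ham}
\left\{\begin{aligned}
&dY=-(\bA^\top Y+\bC^\top Z+\bQ X+\bS u)dt+Z\,dM,\qquad Y_T=\bG X_T,\\
&\bR u+\bS^\top X+\bB^\top Y+\bD^\top Z=0.
\end{aligned}\right.
\end{equation}
Its solutions are required to be adapted and square integrable. The two Riccati equations for $\bP=[P,\Pi]$ are the two components of
\begin{equation}\label{ric}
\bQ^{\bP}-\bS^{\bP}(\bR^{\bP})^{-1}(\bS^{\bP})^\top=0,\qquad\bP_T=\bG.
\end{equation}
A solution $\bP\in\Phi$ is \emph{strongly regular} if $\Sigma:=\bR^{\bP}$ is uniformly positive for a.e. $t$. In that case put $\Gamma=-\Sigma^{-1}(\bS^{\bP})^\top$. Then \eqref{equiv} becomes
\begin{equation}\label{square}
2J[t,\xi;u]=(\bP_t\xi,\xi)+\int_t^T\big(\Sigma_r(u_r-\Gamma_rX_r),u_r-\Gamma_rX_r\big)dr.
\end{equation}
This identity only requires the solution to exist on $[t,T]$.

\begin{lem}\label{hess}
For $t\in[0,T)$, the form $2J[t,\xi;u]$ in the variables $(\xi,u)$ is represented by
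\begin{equation}\label{M}
\M=\begin{pmatrix}\M_{11}&\M_{12}\\\M_{21}&\M_{22}\end{pmatrix}=\mathcal T^\top\mathcal W\mathcal T,\qquad
\mathcal T(\xi,u)=\Big(\sum_{j\ge0}\mathcal V^j\mathcal B(\xi,u),\,u\Big).
\end{equation}
Here $\mathcal V,\mathcal B,\mathcal W$ have bandwidth $1$ and norm at most $\beta$, and $\|\mathcal V^j\|\le\beta^j/\sqrt{j!}$. Formula \eqref{M} defines an entire function of the complexified $(\dd,\bG)$, taken with the supremum norm. On any ball about zero, this function and its first two derivatives are bounded in terms of $T$ and the radius. Under \eqref{UC}, $\M_{22}\ge\delta I$.
\end{lem}

\begin{proof}
Regard the state as the pair formed by the process and its terminal value, with squared norm $\int_t^T\|X_r\|^2dr+\|X_T\|^2$. Set
\[
(\mathcal VX)_r=\int_t^r\bA X\,dr'+\int_t^r\bC X\,dM,\qquad
\mathcal B(\xi,u)_r=\xi+\int_t^r\bB u\,dr'+\int_t^r\bD u\,dM,
\]
and let $\mathcal W$ be multiplication by the weights. The It\^o isometry gives $\|(\mathcal VX)_r\|^2\le\beta\int_t^r\|X_{r'}\|^2dr'$. Iteration gives the bound on $\mathcal V^j$, and solving $X=\mathcal VX+\mathcal B(\xi,u)$ gives \eqref{M}. Expectations and integrals do not mix coordinates, so the three operators have bandwidth $1$.

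The three operators are affine in the data. The same estimates hold for complex data, with transposes taken for the bilinear extension of the inner product. Thus the series converges uniformly on balls, and Cauchy's inequalities bound its derivatives. The last claim follows by extending a control by zero to $[0,t]$.
\end{proof}

For a bounded measurable gain $\Psi=[\Psi^0,\Psi^1]$, write
\[
\cL_\Psi(\bH)=\bQ^{\bH}+\bS^{\bH}\Psi+\Psi^\top(\bS^{\bH})^\top+\Psi^\top\bR^{\bH}\Psi.
\]

\begin{lem}\label{lyap}
Assume \eqref{UC}. The solution $\bH\in\Phi$ of the linear equation $\cL_\Psi(\bH)=0$, $\bH_T=\bG$, satisfies $\bH\ge-\beta\delta^{-1}I$, and $\bR^{\bH}\ge\delta I$ a.e.
\end{lem}

\begin{proof}
By \eqref{equiv}, $(\bH_t\xi,\xi)=2J[t,\xi;\Psi X]$. By Lemma \ref{hess}, this is at least $-\beta\delta^{-1}\|\xi\|^2$.

Next let $t\in(0,T)$ be a Lebesgue point of $\bR^{\bH}$, and let $\zeta\in L^2(\mathcal F_t)$. Take $X_t=0$ and $u=\Psi X+\zeta1_{(t,t+h]}$. Then $\|X_r\|=O(\sqrt h)$ on $[t,t+h]$, so
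\[
2J[t,0;u]=\int_t^{t+h}(\bR^{\bH}_r\zeta,\zeta)dr+O(h^{3/2}),\qquad \|u\|^2\ge h\|\zeta\|^2-O(h^{3/2}).
\]
Use $\M_{22}\ge\delta I$, divide by $h$ and let $h\to0$.
\end{proof}

\begin{thm}\label{known}
The following statements are equivalent:
\begin{itemize}
\item[(i)] the cost is uniformly convex;
\item[(ii)] equation \eqref{ric} has a strongly regular solution;
\item[(iii)] $J^{HK}$ satisfies Assumption (S) for some $[H,K]\in\Phi$.
\end{itemize}
In this case the strongly regular solution is unique, $u^*=\Gamma X^*$ is the unique optimal control, and $\inf J=\frac12\langle\Pi_0x,x\rangle$. The unique solution of the Hamiltonian system is given by $X^*$, $u^*$, $Y=\bP X^*$ and $Z=P(\bC X^*+\bD u^*)$. Under \eqref{UC} we have $\Sigma\ge\delta I$ a.e., and
\begin{equation}\label{schur}
\bP_t=\M_{11}-\M_{12}\M_{22}^{-1}\M_{21}\quad\text{on }L^2(\mathcal F_t;\R^n).
\end{equation}
\end{thm}

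\begin{proof}
(i)$\Rightarrow$(ii). We use the iteration of \cite{SLY}. Start from $\Psi_0=0$. Let $\bP_j$ be the solution in Lemma \ref{lyap} for $\Psi_j$, and put $\Psi_{j+1}=-(\bR^{\bP_j})^{-1}(\bS^{\bP_j})^\top$. Completing the square gives
\[
\cL_{\Psi_{j+1}}(\bP_j)=-(\Psi_{j+1}-\Psi_j)^\top\bR^{\bP_j}(\Psi_{j+1}-\Psi_j)=:-\Delta_j\le0.
\]
Let $X$ start from $\xi$ at time $t$ under the gain $\Psi_{j+1}$. By \eqref{equiv},
\[
\big((\bP_j-\bP_{j+1})(t)\xi,\xi\big)=\int_t^T(\Delta_j(r)X_r,X_r)dr.
\]
Hence the $\bP_j$ decrease. By Lemma \ref{lyap}, both $\bP_j$ and $\Psi_j$ are bounded uniformly in $j$. With constants $\beta'$ independent of $j$, we get $\|\Psi_{j+1}-\Psi_j\|\le\beta'\|\bP_j-\bP_{j-1}\|$ a.e., and then
\[
\|(\bP_j-\bP_{j+1})(t)\|\le\beta'\int_t^T\|(\bP_{j-1}-\bP_j)(r)\|dr.
\]
The differences therefore decay factorially. So $\bP_j$, $\Psi_j$ and $\dot\bP_j$ converge in $L^\infty$, and the limit solves \eqref{ric} with $\Sigma\ge\delta I$.

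(ii)$\Rightarrow$(iii). Take $\bH=\bP$.

(iii)$\Rightarrow$(i). Let $X_0=0$ and $v=u+(\bR^{\bH})^{-1}(\bS^{\bH})^\top X$. By \eqref{equiv}, $2J[0,0;u]\ge\alpha_0\|v\|^2$. Writing the state equation in terms of $v$ shows that $u$ is a bounded linear function of $v$.

Identity \eqref{square} gives the optimal control and the value at each $(t,\xi)$. This yields \eqref{schur} and the uniqueness of $\bP$. By \eqref{ito} and \eqref{ric}, the stated processes solve \eqref{ham}. For the difference of two solutions, the product rule applied to $(Y_t,X_t)$ gives $J[0,0;u]=0$. Hence $u=0$ and $X=0$. Finally $(Y,Z)=0$ by the energy estimate for the backward equation.
\end{proof}

\section{Simple equivalent cost functionals for the indefinite problem}

We now show that the infinite-dimensional class $\Phi$ in Theorem \ref{known} can be replaced by much smaller classes.

\begin{definition}
A pair $\bH=[H,K]\in\Phi$ is a \emph{certificate} if $J^{HK}$ satisfies Assumption (S). It has \emph{degree} $\ell$ if $H$ and $K$ are polynomials in $t$ of degree at most $\ell$. It has \emph{bandwidth} $b$ if every $H_t$ and $K_t$ does.
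\end{definition}

By \eqref{equiv} and \eqref{square}, every certificate satisfies $\bH\le\bP$. The first lemma reduces our task to an approximation problem.

\begin{lem}\label{buffer}
There is $c_0=c_0(T,\Lambda)\in(0,1)$ with the following property. Assume \eqref{UC} and let $0<\eta\le c_0\delta$. The problem with weights $\bQ-\eta I$, $\bS$, $\bR-\eta I$, $\bG-\eta I$ satisfies \eqref{UC} with $\delta/2$. If $\bP^\eta$ is its Riccati solution and $\bH\in\Phi$ satisfies $\|\bH-\bP^\eta\|_{\Lip}\le c_0\eta$, then
\[
\cL(\bH)\ge\frac\eta2I\ \text{ a.e.},\qquad\bG^{\bH}\ge0,\qquad0\le\bP-\bH\le\beta\eta\delta^{-2}I.
\]
In particular, $\bH$ is a certificate for the original problem.
\end{lem}

\begin{proof}
The change of weights alters $\M$ by at most $\beta\eta$. This gives the first claim and, by \eqref{schur}, $\|\bP_t-\bP^\eta_t\|\le\beta\eta\delta^{-2}$. The Riccati equation for $\bP^\eta$ implies $\cL(\bP^\eta)\ge\eta I$ and $\bG-\bP^\eta_T=\eta I$. It remains to note that $\|\cL(\bH)-\cL(\bP^\eta)\|\le\beta\|\bH-\bP^\eta\|_{\Lip}$ a.e.
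\end{proof}

Let $d_b(L)$ be the distance, in operator norm, from $L$ to the operators of bandwidth $b$. For a pair $[L^0,L^1]$ take the larger of the two distances. Note that $d_b$ is a seminorm, and that approximants of a symmetric operator can be taken symmetric.

\begin{lem}\label{space}
Assume \eqref{UC}. For every integer $b\ge0$ and a.e. $t$,
\[
d_b(\bP_t)+d_b(\dot\bP_t)+d_b(\Gamma_t)\le\beta\delta^{-3}e^{-cb\sqrt\delta}.
\]
The bound on $\bP_t$ holds for all $t$.
\end{lem}

\begin{proof}
{\it Step 1: inverses.} Put $|L|_*=\inf\sum_{k\ge0}2^k\|L_k\|$, where the infimum is over expansions $L=\sum_kL_k$ with $L_k$ of bandwidth $k$. This norm is submultiplicative and invariant under transposition. Moreover $\|L\|\le|L|_*$ and $d_b(L)\le2^{-b}|L|_*$.

Suppose that $L$ is symmetric, $L\ge aI$ and $|L|_*\le\mu$, where $0<a\le1$ and $\mu\ge2$. We claim that
\begin{equation}\label{inverse}
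d_b(L^{-1})\le\beta a^{-1}e^{-cb\sqrt a},
\end{equation}
with constants depending only on $\mu$. Let $\mathsf T_j$ be the Chebyshev polynomials, and set
\[
e_j(\lambda)=\mathsf T_j\Big(\frac{\mu+a-2\lambda}{\mu-a}\Big)\Big/\mathsf T_j\Big(\frac{\mu+a}{\mu-a}\Big),\qquad f_j(\lambda)=\frac{1-e_j(\lambda)}{\lambda}.
\]
Since $e_j(0)=1$, the function $f_j$ is a polynomial. On $[a,\mu]$ we have $|e_j|\le2e^{-2j\sqrt{a/\mu}}$, so
\[
\|L^{-1}-f_j(L)\|\le2a^{-1}e^{-2j\sqrt{a/\mu}}.
\]
The absolute values of the two coefficients of the affine argument add up to at most $5$. By the Chebyshev recurrence, those of $e_j$ add up to at most $11^j$. Hence $d_b(f_j(L))\le2^{-b}(11\mu)^j$. The choice $j=\lfloor b\log2/(2\log(11\mu))\rfloor$ proves \eqref{inverse}.

{\it Step 2: the Riccati solution.} Fix $t\in(0,T)$. Lemma \ref{hess} gives $|\M|_*\le\beta$, so \eqref{inverse} applies to $\M_{22}$. The maps $\iota_0x=t^{-1/2}W_tx$ and $\iota_1x=x$ are isometries of bandwidth $0$ from $\R^n$ to $L^2(\mathcal F_t;\R^n)$. They satisfy
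\begin{equation}\label{iota}
P_t=\iota_0^\top\bP_t\iota_0,\qquad\Pi_t=\iota_1^\top\bP_t\iota_1.
\end{equation}
Use \eqref{schur} and the elementary inequality
\begin{equation}\label{product}
d_{2b}(LL')\le d_b(L)\|L'\|+2\|L\|d_b(L').
\end{equation}
We obtain $\|\bP_t\|\le\beta\delta^{-1}$ and $d_b(\bP_t)\le\beta\delta^{-1}e^{-cb\sqrt\delta}$. By continuity these bounds hold on $[0,T]$.

{\it Step 3: the inverse of $\Sigma$.} Inverting an approximation of $\Sigma$ would cost a second factor $\delta^{-1/2}$ in bandwidth. We avoid this by writing $\Sigma^{-1}$ as a block of a single inverse. Fix $i\in\{0,1\}$, and let $R^i$ and $\Sigma^i$ be the components of $\bR_t$ and $\Sigma_t$. Put $\widehat\M=I_{\h}\otimes\M$ and $\widehat D=(I_{\h}\otimes\iota_0)D^i_t$, and consider
\[
\mathcal N=\begin{pmatrix}R^i+\widehat D^\top\widehat\M_{11}\widehat D&\widehat D^\top\widehat\M_{12}\\ \widehat\M_{21}\widehat D&\widehat\M_{22}\end{pmatrix}.
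\]
Then $|\mathcal N|_*\le\beta$. By \eqref{schur} and \eqref{iota}, the Schur complement of the lower right block is $\Sigma^i$.

Replacing $\bR$ by $\bR-\frac\delta2I$ on $[0,T]$ replaces $\mathcal N$ by $\mathcal N-\frac\delta2I$. The modified problem is still uniformly convex. By Lemma \ref{hess} and Theorem \ref{known}, its lower right block and its Schur complement are positive for a.e. $t$. Therefore $\mathcal N\ge\frac\delta2I$. Since $(\Sigma^i)^{-1}$ is the upper left block of $\mathcal N^{-1}$, \eqref{inverse} gives
\[
d_b(\Sigma_t^{-1})\le\beta\delta^{-1}e^{-cb\sqrt\delta}.
\]
Finally, $\dot\bP$ and $\Gamma$ are sums of a fixed number of products. Each product consists of coefficients and at most three factors among $\bP$, $P$ and $\Sigma^{-1}$. Inequality \eqref{product} completes the proof.
\end{proof}

The next lemma treats the time variable. A direct use of the Cauchy existence theorem, with $\Sigma\ge\delta I$ and $\|\dot\bP\|\le\beta\delta^{-3}$, would only continue $\bP$ to a complex distance of order $\delta^4$. For this reason we work with the Hessian.

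\begin{lem}\label{time}
Assume \eqref{UC} and let $0<\rho\le\sqrt\delta$. Suppose that the data extend holomorphically to the $\rho$-neighborhood of $[0,T]$, where they satisfy
\begin{equation}\label{holo}
\|\dd^{(j)}\|\le\Lambda\kappa^j\quad(j=0,1,2),\qquad\kappa=\sqrt\delta/\rho.
\end{equation}
Then for all integers $\ell,b\ge1$ there is $\bH\in\Phi$ of degree $\ell$ and bandwidth $b$ such that
\[
\|\bH-\bP\|_{\Lip}\le\beta\delta^{-1}\rho^{-3}e^{-c\rho\ell}+\beta\ell^3\delta^{-3}e^{-cb\sqrt\delta}.
\]
\end{lem}

\begin{proof}
{\it Step 1: a family of problems on a fixed interval.} For real $\vartheta$ set
\[
\sigma=\sqrt2\sin\vartheta,\qquad\tau(r)=T-\sigma^2(T-r),\qquad r\in[T/2,T].
\]
Then $\tau(r)\in[0,T]$ and $\tau(T/2)=T\cos^2\vartheta$. On $[T/2,T]$ consider the problem with the same noise, the same terminal weight, and the data
\begin{equation}\label{scaled}
\dd^\vartheta_r=(\sigma^2\bA,\ \sigma\bB,\ \sigma\bC,\ \bD,\ \sigma^2\bQ,\ \sigma\bS,\ \bR)_{\tau(r)}.
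\end{equation}
Let $\M(\vartheta)$ be its operator \eqref{M} at the initial time $T/2$.

The original data are continuous, so $\bP$ is continuously differentiable and \eqref{ric} holds at every time. For the data \eqref{scaled}, the transformed weights of $\bP\circ\tau$ are
\[
\sigma^2\bQ^{\bP}_{\tau(r)},\qquad\sigma\bS^{\bP}_{\tau(r)},\qquad\bR^{\bP}_{\tau(r)}.
\]
Thus $\bP\circ\tau$ is a strongly regular Riccati solution for the new problem. This is an algebraic identity, and needs no scaling property of the Poisson measure.

The same argument applies with $\bR-\lambda I$ in place of $\bR$, for every $\lambda\in(0,\delta)$. Taking $\xi=0$ in \eqref{square} for that problem gives $\M_{22}(\vartheta)\ge\lambda I$. Hence $\M_{22}(\vartheta)\ge\delta I$ for all real $\vartheta$. Minimizing over the control in \eqref{square}, we obtain
\begin{equation}\label{param}
\bP_{T\cos^2\vartheta}=\M_{11}(\vartheta)-\M_{12}(\vartheta)\M_{22}(\vartheta)^{-1}\M_{21}(\vartheta)\quad\text{on }L^2(\mathcal F_{T/2};\R^n).
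\end{equation}

{\it Step 2: complex values of the parameter.} If $|\operatorname{Im}\vartheta|\le c\rho$, then $\tau(r)$ stays in the $\rho/2$-neighborhood of $[0,T]$. So \eqref{scaled} is holomorphic in $\vartheta$, uniformly in $r$. Since $\kappa\ge1$, condition \eqref{holo}, the chain rule and Lemma \ref{hess} give
\[
\|\M^{(j)}(\vartheta)\|\le\beta\kappa^j\qquad(j=0,1,2)
\]
on this strip. For real $a$ and $|y|\le c\rho$, Taylor's formula yields
\[
\|\M_{22}(a+\mathrm iy)-\M_{22}(a)-\mathrm iy\M_{22}'(a)\|\le\beta\kappa^2y^2.
\]
The operator $\M_{22}'(a)$ is self-adjoint, so the first order term does not contribute to the Hermitian part. After decreasing $c$, the Hermitian part of $\M_{22}(a+\mathrm iy)$ is therefore at least
\[
(\delta-\beta\kappa^2y^2)I\ge\tfrac\delta2I.
\]
By the Lax--Milgram theorem, $\M_{22}(\vartheta)$ is invertible on the strip, and its inverse has norm at most $2/\delta$. By \eqref{param}, and compression with the maps $\iota_0,\iota_1$ at time $T/2$, both components of $\bP_{T\cos^2\vartheta}$ extend holomorphically to the strip. They are bounded there by $\beta/\delta$.

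{\it Step 3: truncation.} These extensions are even and $\pi$-periodic, and $\cos2\vartheta=2t/T-1$ when $t=T\cos^2\vartheta$. Shifting the contour in the Fourier coefficients gives
\[
\bP_t=\sum_{k\ge0}\mathbf p_k\,\mathsf T_k(2t/T-1),\qquad\|\mathbf p_k\|\le\beta\delta^{-1}e^{-c\rho k}.
\]
On $[-1,1]$ we have $|\mathsf T_k|\le1$ and $|\mathsf T_k'|\le k^2$. So the terms with $k>\ell$ have total $\|\cdot\|_{\Lip}$-norm at most $\beta\delta^{-1}\rho^{-3}e^{-c\rho\ell}$, with a smaller $c$.

Each $\mathbf p_k$ is an average of the $\bP_t$ against a scalar weight bounded by $2$. Hence $d_b(\mathbf p_k)\le2\sup_td_b(\bP_t)$. Replace $\mathbf p_0,\dots,\mathbf p_\ell$ by nearest symmetric pairs of bandwidth $b$. By Lemma \ref{space}, the additional error is at most $\beta\ell^3\delta^{-3}e^{-cb\sqrt\delta}$.
\end{proof}

We can now prove the two main theorems.

\begin{thm}\label{main1}
Let the data be continuous in $t$. Then statements (i)--(iii) of Theorem \ref{known} hold if and only if there is a polynomial certificate. If moreover (H3)$_s$ holds for some $s\in(0,2]$ and \eqref{UC} holds, then there is a certificate of degree $\ell$ and bandwidth $b$ with
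\[
\ell\le\beta\,\delta^{-1/s}\log\frac2\delta,\qquad b\le\beta\,\delta^{-1/2}\log\frac2\delta.
\]
The constant $\beta$ depends only on $T$, $\Lambda$ and $s$.
\end{thm}

\begin{proof}
For continuous data, the function $\bP^\eta$ of Lemma \ref{buffer} is continuously differentiable. The first claim follows from that lemma, the Weierstrass theorem and Theorem \ref{known}. Now assume (H3)$_s$ and \eqref{UC}.

{\it Step 1: smoothing.} Extend $\dd$ to $\R$, by constants if $s\le1$, and by its tangent lines times a fixed smooth cutoff if $s>1$. For $0<h\le1$, let $\dd^h$ be the convolution with the centered Gaussian density $g_h$ of variance $h^2$. This preserves symmetry and bandwidth, and $\|\dd^h-\dd\|\le\beta h^s$ on $[0,T]$.

The function $\dd^h$ is entire. For $|\operatorname{Im}z|\le h$ and $j\le2$,
\[
|g_h^{(j)}(z)|\le\beta h^{-j-1}e^{-(\operatorname{Re}z)^2/(4h^2)}.
\]
Convolution with $g_h'$ annihilates constants, and convolution with $g_h''$ annihilates affine functions. Subtracting the Taylor polynomial of $\dd$ at $\operatorname{Re}z$, we find on this strip
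\begin{equation}\label{smooth}
\|\dd^h\|\le\beta,\qquad\|(\dd^h)'\|\le\beta h^{\min(s,1)-1}\le\beta h^{s/2-1},\qquad\|(\dd^h)''\|\le\beta h^{s-2}.
\end{equation}

{\it Step 2: an auxiliary problem.} A certificate may have size $1/\delta$, and so it may amplify errors in the dynamics. To prevent this we add two controls $w\in\R^n$ and $w'\in\h^n$, whose coordinates are assigned to vertices like those of the state. Consider
\[
dX=(\bA^hX+\bB^hu+\sqrt\gamma\,w)dt+(\bC^hX+\bD^hu+\sqrt\gamma\,w')dM.
\]
The cost $\widehat J$ has the weights $\bQ^h,\bS^h,\bR^h,\bG$ and the extra term $\frac12\|\mathbf w\|^2$, where $\mathbf w=(w,w')$. For $\gamma,h\le1$, these data have a bound depending only on $T,\Lambda,s$. The controls $\mathbf w$ change the state by at most $\beta\sqrt\gamma\|\mathbf w\|$. Together with Lemma \ref{hess}, this gives
\[
2\widehat J[0,0;u,\mathbf w]\ge(\delta-\beta h^s)\|u\|^2-\beta\sqrt\gamma\,\|u\|\|\mathbf w\|+(1-\beta\gamma)\|\mathbf w\|^2.
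\]
Fix $\gamma=c_1\delta$ with $c_1$ small, and put $h^s=c_2\delta$. For all sufficiently small $c_2\le1/2$, the auxiliary problem satisfies \eqref{UC} with $\delta/2$. Apply Lemma \ref{buffer} to it with $\eta=c_3\delta$. The constant $c_3$ can be fixed independently of $c_2$.

The problem with the shifted weights has modulus $\delta/4$. For $c_2\le1/4$ we have $h\le\sqrt{\delta/4}$ and $h^{s/2-1}\le\sqrt{\delta/4}/h$. By \eqref{smooth}, Lemma \ref{time} applies to that problem with $\rho=h$. Choose first $\ell$ of order $h^{-1}\log(2/\delta)$, and then $b$ of order $\delta^{-1/2}\log(2/\delta)$, so that the error is below the tolerance of Lemma \ref{buffer}. We obtain $\bH$ of degree $\ell$ and bandwidth $b$ with
\begin{equation}\label{aux}
\widehat\cL(\bH)\ge\frac\eta2I,\qquad\bH_T\le\bG,
\end{equation}
where $\widehat\cL$ belongs to the auxiliary problem.

{\it Step 3: return to the original problem.} Given a random state and control value $y=(\xi,v)$, evaluate \eqref{aux} at $(\xi,v,w,w')$ with
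\[
w=\frac{(\bA-\bA^h)\xi+(\bB-\bB^h)v}{\sqrt\gamma},\qquad
w'=\frac{(\bC-\bC^h)\xi+(\bD-\bD^h)v}{\sqrt\gamma}.
\]
For this choice, the auxiliary drift and noise coefficient equal the original ones. Hence all terms containing $\bH$ agree in the two quadratic forms, and
\[
(\cL(\bH)y,y)\ge\Big(\frac\eta2-\beta h^s-\beta\frac{h^{2s}}\gamma\Big)\|y\|^2
=\delta\Big(\frac{c_3}2-\beta c_2-\beta\frac{c_2^2}{c_1}\Big)\|y\|^2.
\]
Here $\beta$ does not depend on $c_2$. Fix $c_2$ so that the bracket is positive. Then $\bH$ is a certificate, and $h^{-1}=(c_2\delta)^{-1/s}$ gives the bound on $\ell$.
\end{proof}

\begin{thm}\label{main2}
Assume \eqref{UC} and let $0<\varepsilon\le\delta$. There is an integer
\[
\ell\le\beta\,\delta^{-1/2}\log\frac2\varepsilon,\qquad\beta=\beta(T,\Lambda),
\]
for which the following statements hold.
\begin{itemize}
\item[(i)] There is a certificate $[H,K]$ of bandwidth $\ell$ such that
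\[
0\le P_t-H_t\le\varepsilon I,\qquad0\le\Pi_t-K_t\le\varepsilon I,\qquad t\in[0,T].
\]
\item[(ii)] Under (H3)$_\omega$, this certificate can also be chosen of degree $\ell$.
\item[(iii)] There is a bounded measurable gain $\Psi$ of bandwidth $\ell$ such that, for every $x$, the feedback $u=\Psi X$ satisfies
\[
\tfrac12\langle K_0x,x\rangle\le\inf J\le J[u]\le\tfrac12\langle K_0x,x\rangle+\varepsilon|x|^2.
\]
\end{itemize}
\end{thm}

\begin{proof}
Put $\eta=c\varepsilon\delta^2$ with $c$ small, so that $\log(1/\eta)\le\beta\log(2/\varepsilon)$. By Lemma \ref{buffer}, for (i) and (ii) it suffices to find $\bH$ of the required form with $\|\bH-\bP^\eta\|_{\Lip}\le c_0\eta$.

For (i), apply Lemma \ref{space} to $\bP^\eta$. For a suitable $\ell$ of the stated size, $d_\ell(\bP^\eta_T)$ and a.e. $d_\ell(\dot\bP^\eta_t)$ are smaller than $c_0\eta/(2+T)$. Fix a dense sequence in the space of symmetric pairs of bandwidth $\ell$. Define $\bH_T$ and $\dot\bH_t$ as its first members within that distance of $\bP^\eta_T$ and $\dot\bP^\eta_t$. Then $\dot\bH$ is bounded and measurable, and integration gives $\bH$.

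For (ii), Cauchy's inequalities give \eqref{holo} for the shifted problem, with $\rho=c\sqrt\delta$ and a larger $\Lambda$. Apply Lemma \ref{time} to $\bP^\eta$ with $b=\ell$. The error is at most $\beta\delta^{-5}e^{-c\ell\sqrt\delta}$, which is below $c_0\eta$ for a suitable $\ell$ of the stated size.

For (iii), Lemma \ref{space} and the same selection give $\Psi$ with $\|\Psi_t-\Gamma_t\|\le\eta$ a.e. Let $u=\Psi X$ and $e=J[u]-J[u^*]$. Lemma \ref{hess} gives $\|u^*\|\le\beta|x|/\delta$ and $\|u-u^*\|^2\le2e/\delta$. Also $0\le\Sigma\le\beta I$, because $\bP_t\le\M_{11}$. Therefore \eqref{square} yields
\[
e\le\beta\eta^2\|X\|^2\le\beta\eta^2(|x|^2+\|u\|^2)\le\beta\eta^2(\delta^{-2}|x|^2+\delta^{-1}e).
\]
For $c$ small this implies $e\le\varepsilon|x|^2/2$. Combine this with (i) and $\inf J=\frac12\langle\Pi_0x,x\rangle$.
\end{proof}

Theorem \ref{main1} also gives information when convexity is not known in advance. Let
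\[
\lambda_*=\inf\{2J[0,0;u]:\|u\|=1\},
\]
so that the conditions of Theorem \ref{known} hold exactly when $\lambda_*>0$. Let $\lambda_\ell$ be the supremum of those $\lambda$ for which the problem with $\bR-\lambda I$ has a certificate of degree $\ell$.

\begin{cor}\label{cor}
Under (H3)$_s$ with $s\in(0,2]$, there is $\ell_0=\ell_0(T,\Lambda,s)$ such that
\[
0\le\lambda_*-\lambda_\ell\le\beta\Big(\frac{\log\ell}{\ell}\Big)^s,\qquad\ell\ge\ell_0.
\]
If the data are polynomial in $t$, one may take $s=2$, and $\lambda_\ell$ is the value of a finite semidefinite program.
\end{cor}

\begin{proof}
Theorem \ref{known} gives $\lambda_\ell\le\lambda_*$, and Lemma \ref{hess} gives $|\lambda_*|\le\beta$. The problem with $\bR-(\lambda_*-\delta)I$ satisfies \eqref{UC}. Apply Theorem \ref{main1} to it with $\delta=(\beta'\ell^{-1}\log\ell)^s$ and $\beta'$ large.

Lowering $\lambda$ makes the control weight strictly positive. Hence $\lambda_\ell$ is also the supremum of $\lambda$ over pairs $\bH$ of degree $\ell$ subject to
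\[
\bH_T\le\bG,\qquad\cL_t(\bH)-\lambda\operatorname{diag}(0,I)\ge0\quad\text{on }[0,T].
\]
For polynomial data, the last expression consists of two matrix polynomials, affine in $(H,K,\lambda)$. A symmetric matrix polynomial of degree at most $2k$ is nonnegative on $[0,T]$ if and only if it equals $U^\top U+t(T-t)V^\top V$ for some rectangular matrix polynomials $U,V$ of degrees at most $k$ and $k-1$ \cite{DS}. Passing to the Gram matrices of $U$ and $V$ gives a semidefinite program.
\end{proof}

\section{Examples}

The four examples below test the results of Section 4. Example 5.1 shows that the degree in Theorem \ref{main2} has the right order, and that the exponent $1/2$ cannot be lowered even for constant data. Example 5.2 treats the exponent $1/s$, and Example 5.3 treats the bandwidth. Example 5.4 shows that polynomial certificates need some regularity in time. Coefficients that are not mentioned are zero. In each example $\Lambda$ is independent of the parameters that vary.

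We use two classical facts about a polynomial $p$ of degree at most $\ell$; see \cite{Ach}. The first is Markov's inequality, $\max_{[0,1]}|p'|\le2\ell^2\max_{[0,1]}|p|$. The second is Chebyshev's formula for the best approximation of a simple fraction. For $0<a\le1$ it gives
\begin{equation}\label{cheb}
\max_{z\in[0,1]}\Big|p(z)-\frac1{z+a}\Big|\ge\frac{\big(1+2a-2\sqrt{a+a^2}\big)^\ell}{2a(1+a)}\ge\frac{e^{-2\ell\sqrt a}}{4a}.
\end{equation}

\medskip\noindent{\it\textbf{Example 5.1}}: Let $n=m=1$, $T=1$ and $0<a\le1$. Consider
\[
dX_t=u_t\,dt,\qquad2J[u]=\E\int_0^1u_t^2\,dt-\frac{\E[X_1^2]}{1+a}.
\]
Condition \eqref{UC} holds with $\delta=a/2$, and $P_t=\Pi_t=-1/(t+a)$.

A certificate of degree $\ell$ satisfies $\dot K\ge K^2$ and $K_1\le-1/(1+a)$. So $\psi=-1/K$ is positive, $\dot\psi\ge1$ and $\psi_1\le1+a$. This gives
\[
t+\psi_0\le\psi_t\le t+a.
\]
The polynomial $1+tK_t$ therefore lies in $[0,1]$. It equals $1$ at $t=0$ and is at most $1/2$ at $t=a$. Markov's inequality yields
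\begin{equation}\label{low}
\ell+1\ge\frac1{2\sqrt a}=\frac1{\sqrt{8\delta}}.
\end{equation}

Suppose in addition that $\Pi_0-K_0\le\varepsilon$. Then
\[
0\le\Pi_t-K_t\le\frac1{t+\psi_0}-\frac1{t+a}\le\frac1{\psi_0}-\frac1a\le\varepsilon.
\]
For $a\le1/8$, inequality \eqref{cheb} gives
\[
\ell\ge\frac1{\sqrt{8\delta}}\log\frac2\varepsilon.
\]
This matches Theorem \ref{main2}(ii) up to a constant factor.

Finally, take the fixed problem with $a=0$, for which $\lambda_*=0$. Replacing $R$ by $R+a$ and dividing the cost by $1+a$ gives the problem above. By \eqref{low}, $\lambda_*-\lambda_\ell\ge1/(4(\ell+1)^2)$. Thus the rate for polynomial data in Corollary \ref{cor} is optimal up to the logarithm.

\medskip\noindent{\it\textbf{Example 5.2}}: Fix $s\in(0,2]$ and $T=2$, and write $t=1+\cos\varphi$ with $\varphi\in[0,\pi]$. For a large integer $k$, take $n=m=1$ and
\[
dX_t=u_t\,dW_t,\qquad Q_t=k^{-s}\sin^5\varphi\,\sin k\varphi,\qquad R=2\delta,\qquad\delta=k^{-s}/10.
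\]
Since $d/dt=-(\sin\varphi)^{-1}d/d\varphi$, we have $|Q^{(j)}|\le\beta k^{j-s}$ for $j=0,1,2$. By interpolation, (H3)$_s$ holds uniformly in $k$. Integration by parts shows that $P_t=\int_t^2Q_r\,dr$ is $O(k^{-s-1})$. So $|P|\le\delta$ for large $k$. As $2J[0,0;u]=\int_0^2(2\delta+P_t)\|u_t\|^2dt$, condition \eqref{UC} holds.

A certificate satisfies $\dot H+Q\ge0$, $H\ge-2\delta$ and $H_2\le0$. Hence
\[
\int_0^2|\dot H+Q|\,dt=H_2-H_0+P_0\le3\delta.
\]
Suppose that $H$ has degree at most $k-1$. Then $\dot H\sin\varphi$ is a sine polynomial of order at most $k-1$, so $\int_0^2\dot H\sin k\varphi\,dt=0$. For $k\ge4$ we obtain
\[
\frac3{10}k^{-s}=3\delta\ge\int_0^2Q_t\sin k\varphi\,dt=k^{-s}\int_0^\pi\sin^6\varphi\,\sin^2k\varphi\,d\varphi=\frac{5\pi}{32}k^{-s},
\]
which is false. Every polynomial certificate thus has degree at least $k=(10\delta)^{-1/s}$. The exponent $1/s$ in Theorem \ref{main1}, and the exponent $s$ in the uniform bound of Corollary \ref{cor}, cannot be improved.

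\medskip\noindent{\it\textbf{Example 5.3}}: Let the graph be a cycle with $n$ vertices. Put $(\nabla x)_i=(x_i-x_{i+1})/2$ and $\Delta=\nabla^\top\nabla=\nabla\nabla^\top$. The eigenvalues of $\Delta$ are $\sin^2(\pi j/n)$. For $0<a\le1$, take $T=1$, a control $u=(v,p,q)\in(\R^n)^3$, the state equation $dX_t=v_t\,dW_t$, and the cost
\[
2J[u]=\E\int_0^1\Big\{\frac14|v|^2+a|p|^2+|v+\nabla p|^2+a|q|^2+|\nabla q|^2+2\sqrt a\langle X,q\rangle\Big\}dt.
\]
The data are constant and have bandwidth $1$. Set
\[
g(z)=\frac a{z+a},\qquad p^\circ=-(\Delta+a)^{-1}\nabla^\top v,\qquad q^\circ=-\sqrt a\,(\Delta+a)^{-1}X.
\]
For $X_0=0$, the It\^o isometry gives $\|X\|\le\|v\|$ and $(g(\Delta)X,X)\le(g(\Delta)v,v)$. Completing the squares in $p$ and $q$, we find
\[
2J\ge\tfrac14\|v\|^2+a\|p-p^\circ\|^2+a\|q-q^\circ\|^2.
\]
Both $\|p^\circ\|$ and $\|q^\circ\|$ are at most $a^{-1/2}\|v\|$. So \eqref{UC} holds with $\delta=a/20$, for every $n$. The Riccati solutions are $P_t=\Pi_t=-(1-t)g(\Delta)$.

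Suppose that certificates of bandwidth $b$ exist for arbitrarily large $n$. We know that $H_0\le P_0$. Minimizing the nonnegative form $\bR^{\bH}$ over $p$ and $q$ gives a lower bound on $H$. Together these read
\[
g(\Delta)\le-H_0\le g(\Delta)+\tfrac14I.
\]
Averaging over the rotations of the cycle preserves these inequalities, and turns $-H_0$ into a polynomial in $\Delta$ of degree at most $b$. The eigenvalues of $\Delta$ become dense in $[0,1]$ as $n\to\infty$. Along a subsequence we get a polynomial $f$ of degree at most $b$ with $g\le f\le g+1/4$ on $[0,1]$. Then $|f-5/8|\le5/8$ and $f(0)-f(a)\ge1/4$. Markov's inequality gives
\[
b\ge\frac1{\sqrt{5a}}=\frac1{10\sqrt\delta}.
\]

If the certificates also satisfy $\Pi_0-K_0\le\varepsilon I$, the same averaging applied to $-K_0$ gives a polynomial within $\varepsilon$ of $g$. By \eqref{cheb},
\[
b\ge\frac1{\sqrt{80\delta}}\log\frac1{4\varepsilon}.
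\]
Since $\varepsilon\le\delta\le1/20$, this matches Theorem \ref{main2}(i) up to a constant factor.

\medskip\noindent{\it\textbf{Example 5.4}}: Let $O\subset[0,1]$ be open and dense, with Lebesgue measure $1/4$. Take $T=1$, $dX_t=u_t\,dW_t$, $Q=-1_O$ and $R=1/2$. Then $P\ge-1/4$, and \eqref{UC} holds with $\delta=1/4$. A continuously differentiable certificate would satisfy $\dot H\ge1$ on $O$, and hence everywhere. Since $H_1\le0$, this forces $R+H_0<0$, which is impossible. So the continuity assumption in Theorem \ref{main1} cannot simply be dropped. The example also shows that for measurable data, the converse statement \cite[Theorem 4.2]{WW} should be read with Lipschitz auxiliary functions.

\section{Concluding remarks}

For a uniformly convex MF-LQJ problem with H\"older data, the equivalent cost functional can be built from polynomials of controlled degree and bandwidth, and the exponents in both bounds are optimal. When the auxiliary functions must also reproduce the value within $\varepsilon\le\delta$, the worst-case order is $\delta^{-1/2}\log(2/\varepsilon)$. This holds for the bandwidth with measurable data and for the degree with analytic data. For a certificate with no accuracy requirement, a factor $\log(2/\delta)$ separates our upper and lower bounds. Closing this gap, and finding a counterpart for random coefficients, remain open.

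\end{document}
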